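# Tasks of Arbitrary Complexity: What an Ideal Trainer Can Demand When Expirations Are Hidden

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robot can be trained by approving exactly those actions that are optimal for a temporal-logic task whose operators expire at random. A trainer watches the robot, however, and does not see the operators expire. This paper asks which behaviors such a trainer can demand. We use the standard compilation of expiring formulas into monitors, hide the expirations, and work in deterministic grid worlds whose objects are joined by empty cells. For a rational discount factor and a robot that starts on an object, a set of infinite orders of visiting the objects is the optimal behavior of some task exactly when it is nonempty and effectively closed. The formula we construct has no next or until operator and works for every discount factor. With three objects, it follows that there is a task whose ideal feedback is uncomputable, and a task on which every learning algorithm can be made to err infinitely often despite perfect feedback. Feedback becomes computable if temporal operators are not nested and the discount is rational, or if all operators expire together.

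**KEYWORDS**

learning from human feedback; linear temporal logic; discounting; computability

## 1 INTRODUCTION

Evaluative feedback is an appealing way to teach a robot because it seems to ask little of the teacher, who only has to recognize a good move. Wang et al. [12] build on this idea to teach tasks written in linear temporal logic (LTL), assembling complex formulas from simple ones over a sequence of lessons. Their ideal trainer approves an action when it is optimal for the task, and they measure a learner by its number of non-optimal actions.

To make the robot act promptly, they let each temporal operator expire at random, following Littman et al. [8]. A formula is compiled into a finite probabilistic monitor, and policies are computed on the product of the monitor and the environment. That computation treats expirations as observable. Yet nothing happens in the robot's world when an operator expires. Feedback that depends only on what the trainer sees must average over the expirations. We examine what a task means when it is judged in this way.

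Existing results point in two directions. Alur et al. [2] show that discounted LTL, with conjunction read as a minimum and one shared discount factor, always has finite-memory optimal policies. On the other hand, adding an averaging operator to discounted LTL makes validity undecidable [1], and threshold problems for unobservable discounted decision processes are undecidable [9]. Optimal behavior can also be uncomputable in general computable environments [7]. The setting of Wang et al. has none of these extra resources. Its environment is a small known grid, its operators share one discount factor, and its logic has neither averaging nor a next operator.

We show that this setting already produces every order of visits that computability theory allows. The answer is an exact characterization, of which undecidability is one consequence, and we know of no earlier characterization of this kind for a discounted temporal logic. It concerns exact optimality with hidden expirations. It does not apply to a planner that observes the monitor, and it does not conflict with the experiments in [12].

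## 2 PROBLEM DEFINITION

The environment is a finite grid with deterministic actions up, down, left, right, and stay. A set $O$ of at least two objects occupies distinct cells, and the other cells are empty. We assume that any two objects are joined by a path whose interior is nonempty and consists of empty cells. Since the robot can wait, there is then an $L\ge1$ such that it can pass between any two objects in exactly $L$ steps on empty cells. It can also step off an object and straight back on. The robot starts on an object $c$.

Each cell has a *letter*: its object, or $e$ if it is empty. Letters also serve as propositions, with $e$ abbreviating "no object." The *trace* of a trajectory is its sequence of letters $w=w_0w_1\cdots$. We write $w^t$ for the suffix that starts at position $t$.

A task $\Phi$ gives each trace a *payoff* $P_\Phi(w)$, its probability of satisfaction, defined in Section 3. For a finite trajectory $h$, let $V(h)$ be the largest payoff of an infinite trajectory extending $h$. The *ideal trainer* approves action $a$ after $h$ if $V(ha)=V(h)$. Any other action is a *mistake*. A trajectory is *optimal* if its payoff is $V(c)$. Payoffs are continuous, so an infinite trajectory is optimal exactly when it contains no mistake.

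The *itinerary* of a trajectory is the order in which it visits objects. It is obtained by deleting every $e$ from the trace and merging consecutive repetitions. A set $C$ of infinite itineraries beginning with $c$ is *effectively closed* if some algorithm lists forbidden prefixes, and $C$ consists of those itineraries that have none of them. Our problem is to determine which sets arise as the itineraries of the optimal trajectories of a task.

## 3 REPRESENTING TASKS

Tasks are built from propositions, Boolean connectives, $\Diamond$ (eventually), $\Box$ (always), and $\mathcal U$ (until). Fix a discount factor $\gamma\in(0,1)$. We use the monitors of [8, Section 4]. A monitor is launched at some step, reads one letter per step, and stops when it accepts or rejects.

- A propositional formula gives its verdict at the launch step. Negation exchanges the verdicts.
- A conjunction launches both operands. It rejects once either has rejected and accepts once both have accepted. Disjunction is dual.
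- $\Diamond\varphi$ launches $\varphi$ and accepts when $\varphi$ does. At every other step it *expires*, and rejects, with probability $1-\gamma$. If it survives a step at which $\varphi$ rejected, it launches $\varphi$ afresh at the next step. The formula $\Box\varphi$ is $\neg\Diamond\neg\varphi$.
- $\varphi\,\mathcal U\,\psi$ accepts when $\psi$ accepts, and otherwise rejects when $\varphi$ rejects. At every other step it expires with probability $1-\gamma$, and otherwise relaunches any finished operand at the next step.

All expirations are independent, including those in two copies of one subformula. The payoff $P_\Phi(w)$ is the probability that $\Phi$, launched at position 0, accepts. Other readings of nested expiring operators are possible (see the remark in [2]), and our results are for this one.

If $\Phi$ has $\ell$ outermost temporal operators, it is still undecided after step $t$ with probability at most $\ell\gamma^{t+1}$. Payoffs are therefore continuous and the maximum $V(h)$ exists. For rational $\gamma$, we can compute $V(h)$ to any precision.

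As an example, take $\Diamond\textit{table}\wedge\Box\neg\textit{table}$, a version of which appears in [2]. A planner that sees the $\Box$ expire waits beside the table for that moment. With expirations hidden, first reaching the table at time $t$ pays $\gamma^t(1-\gamma^t)$. For the value $\gamma=0.99999$ used in [12], the ideal trainer demands arrival at step 69,314. Hidden expirations thus let a formula measure time.

Comparing lengths through probabilities goes back at least to Freivalds [5], and related comparisons underlie the counter-machine reductions in [1, 4]. We borrow that idea. The new difficulty is that a formula cannot add or subtract probabilities, since it cannot consult the same random outcome twice. Moreover, every operator that waits for a test may itself expire.

## 4 CONSTRUCTING MISSIONS

We first show that a task can charge an exact polynomial cost for the times the robot spends in different places.

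A *stretch* of a trace is a maximal segment of equal letters. A *pattern* is a word $\sigma=\sigma_1\cdots\sigma_m$ in which adjacent letters differ. A trace *matches* $\sigma$ if its first $m$ stretches exist and carry these letters. We then write $n_1,\dots,n_m$ for their lengths, of which only the last can be infinite. An *arrival* is a position $r\ge1$ with $w_{r-1}=e$ and $w_r\ne e$.

A *local cost* $R$ assigns a polynomial $Q_\sigma\in\mathbb Z[y_0^{\pm1},y_1,\dots,y_m]$ to each of finitely many patterns $\sigma$. Here $m$ is the length of $\sigma$, and $Q_\sigma$ must be divisible by $y_1\cdots y_{m-1}$. For an integer $D\ge1$, and with $\gamma^\infty=0$, put
$$R_D(w)=\sum_{\sigma\text{ matched by }w}Q_\sigma\big(\gamma^D,\gamma^{Dn_1},\dots,\gamma^{Dn_m}\big).$$

**Theorem 1.** *For every local cost $R$ and integer $b\ge1$, there are an odd integer $s$, an integer $D\ge1$, and a task $\Phi$ without $\mathcal U$ such that the following holds for every $\gamma\in(0,1)$. Among traces beginning with $c$, each trace that agrees with $(ce)^\omega$ at positions $0,\dots,s+b$ has a higher payoff than each trace that does not. On the agreeing traces,*
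$$P_\Phi(w)=\alpha-\beta\sum_{\text{arrivals }r>s}W_r(w)\,R_D(w^r),$$
*where $\alpha$ and $\beta>0$ depend only on $\gamma$, and the weights $W_r(w)$ are positive with sum at most 1.*

The task makes the robot begin by hopping on and off its starting object. These hops let the monitor choose one term of the cost at random, which supplies addition. The chosen term is then tested at a random arrival. The test affects the time at which a subformula accepts, and the expiry of the surrounding operator converts that time into payoff.

We next choose a cost that checks a computation.

**Lemma 2.** *For every effectively closed set $C$, there are an integer $B\ge1$ and a local cost $R$ such that, for all $\gamma$ and $D$, we have $R_D\ge0$ and the following holds. Consider the traces $u$ that begin with $(ec)^Be$ and satisfy $R_D(u^r)=0$ at every arrival $r$. They do not depend on $\gamma$ or $D$, the robot can produce each of them after leaving $c$, and their itineraries are exactly the members of $C$.*

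Intuitively, the robot steps on and off each object several times and stores the registers of a machine in the lengths of its stays. The machine reads the itinerary and looks for a forbidden prefix. The cost also penalizes waiting forever, so the robot cannot escape the computation by stalling.

**Theorem 3.** *Fix a grid and a starting object $c$ as in Section 2.*

*(a) For every nonempty effectively closed set $C$, there is a task without $\mathcal U$ such that, for every $\gamma\in(0,1)$, the itineraries of its optimal trajectories are exactly the members of $C$.*

*(b) If $\gamma$ is rational and all optimal trajectories of a task have infinite itineraries, then those itineraries form a nonempty effectively closed set.*

Part (a) combines Theorem 1 with Lemma 2. Since one formula serves every $\gamma$, making the robot more patient does not simplify the behavior.

## 5 CONSEQUENCES FOR TRAINING

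### 5.1 Behaviors that can be demanded

Wang et al. note that LTL cannot express context-free structure [12, footnote 3]. With hidden expirations, their language can. By Theorem 3, one task demands exactly the infinite itineraries in which visits to the chair never outnumber visits to the table. Another demands that the $n$th excursion from the charger go to the table if $n$ is prime and to the chair otherwise.

### 5.2 Limits on trainers and learners

An *episode* is a trajectory that starts from $c$ with a fresh monitor.

**Theorem 4.** *Suppose the grid has at least three objects and $\gamma$ is rational.*

*(a) There is a task for which the set of mistake-free finite trajectories is $\Pi^0_1$-complete, that is, as hard as non-halting. No algorithm computes its ideal feedback.*

*(b) There is a task on which every learning algorithm, even a randomized one that knows the task and receives ideal feedback, almost surely has no infinite mistake-free episode. A trainer who starts a new episode after each mistake therefore sees infinitely many mistakes.*

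These tasks are very large, and some of their mistakes lose very little payoff. A trainer who may overlook losses below a fixed tolerance needs only the approximations described in Section 3.

### 5.3 Restoring a computable trainer

Two restrictions remove the problem while keeping feedback exact.

**Theorem 5.** *(a) If $\gamma$ is rational and no temporal operator occurs inside another, the ideal feedback is computable.*

*(b) Suppose the semantics is changed so that a single hidden coin at each step makes all running operators expire together. Then, for every task and every $\gamma$, a finite automaton reading the trajectory computes the ideal feedback.*

Thus Boolean combinations of basic tasks can always be judged. The difficulty requires both nesting and separate clocks.

## 6 CONCLUSION AND FUTURE WORK

We determined which infinite itineraries an expiring temporal task can demand when the trainer sees only the robot. They are exactly the nonempty effectively closed sets, and as a result neither ideal feedback nor mistake-free behavior need be computable. A single shared clock keeps the preference for promptness and restores a finite-state trainer. It remains open how much nesting is needed for uncomputability, and whether the characterization survives under other semantics for nested operators.

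## A APPENDIX

### A.1 Proof of Theorem 1

All formulas below are chosen independently of $\gamma$, and a *constant* may depend on $\gamma$.

For $k\ge0$, let $\varphi[k](w)$ be the expectation of $\gamma^{kT}$, where $T$ is the step at which $\varphi$ accepts $w$ and a rejection contributes 0. Steps are counted from 0, so $\varphi[0]=P_\varphi$. A *timer* is a formula that never rejects.

A *unit* is a function of $\gamma$ of the form $\gamma^i\prod_j(1-\gamma^{k_j})^{a_j}$, with integer exponents and $k_j\ge1$. It is *proper* if $i$ and all $a_j$ are nonnegative. Units are positive, and every unit is a ratio of proper units. Put
$$g_k=\frac{1-\gamma}{1-\gamma^{k+1}},\qquad\text{so that}\qquad 1-g_k=\frac{\gamma(1-\gamma^k)}{1-\gamma^{k+1}}.$$
Then $g_k$ is a unit for $k\ge0$, and $1-g_k$ is a unit for $k\ge1$.

**Step 1: Basic identities.** The expiry step $G$ of an operator satisfies $\Pr(G\ge t)=\gamma^t$ and
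$$E[\gamma^{kG};\,G<t]=g_k\big(1-\gamma^{(k+1)t}\big).$$
The formula $\hat\varphi=\varphi\vee\Box\top$ is a timer. It accepts at $\min(T,G)$, where $T=\infty$ if $\varphi$ does not accept. Hence
$$\hat\varphi[k]=g_k+(1-g_k)\,\varphi[k+1].\tag{1}$$

Let $\theta$ be a timer accepting at step $T$. Then $\Diamond\theta$ accepts at $T$ if its own expiry step is at least $T$, and rejects at its expiry step otherwise. Hence
$$(\Diamond\theta)[k]=\theta[k+1],\qquad(\neg\Diamond\theta)[k]=g_k\big(1-\theta[k+1]\big).\tag{2}$$

Let $p$ be propositional, and let $\tau$ be the first position of $w$ satisfying $p$. The operand of $\Diamond(p\wedge\theta)$ rejects at once before $\tau$, and the copy launched at $\tau$ never rejects. For $d\ge k+1$, conjoin this formula with $d-k-1$ copies of $\Diamond p$. Each copy accepts at $\tau$ with probability $\gamma^\tau$. The resulting formula $\psi$ satisfies
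$$\psi[k](w)=\gamma^{d\tau}\,\theta[k+1](w^\tau),\tag{3}$$
read as 0 if $\tau=\infty$.

Call a function an *$(N,k)$-sum* if it is a sum of at most $N$ terms $\pm u\,\varphi[k]$, with each $u$ a unit. Since $\top[k]=1$, identity (1) gives:

$(*)$ For $k\ge1$, every $(N,k+1)$-sum is a $(2N,k)$-sum in which all formulas are timers.

**Step 2: Monomials.** Let $\sigma$ be a pattern of length $m$. Let $M(w)=\prod_j\gamma^{d_jn_j}$ if $w$ matches $\sigma$, and $M(w)=0$ otherwise. Assume $d_j\ge D$ for $j<m$, and either $d_m\ge D$ or $d_m=0$. In the latter case the last factor is 1.

We claim that $M$ is a $(2^m,k)$-sum whenever $D\ge k+2m$. If $m=0$, then $M=\top[k]$. If $m=1$ and $d_1=0$, then $M=\sigma_1[k]$. Otherwise,
$$M(w)=\mathbf 1[w_0=\sigma_1]\;\gamma^{d_1\tau}M'(w^\tau),$$
where $\tau$ is the first position satisfying $\neg\sigma_1$ and $M'$ is the monomial for $\sigma_2\cdots\sigma_m$. By induction, $M'$ is a $(2^{m-1},k+2)$-sum. By $(*)$, it is a $(2^m,k+1)$-sum of timers. Applying (3) to each term and conjoining with $\sigma_1$ proves the claim.

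**Step 3: Summing over arrivals.** Fix $k\ge0$. We construct positive weights $W_r(w)$, with sum at most 1, such that for every $(N,k+4)$-sum $f$, the function
$$Sf(w)=\sum_{\text{arrivals }r}W_r(w)f(w^r)$$
is a $(4N,k)$-sum. By $(*)$ and linearity, it suffices to express $Sf$ with two terms when $f=\theta[k+3]$ for a timer $\theta$.

For any $\varphi$, put $\psi_\varphi=\Diamond(\Box e\wedge\hat\varphi)$. Let the stretches of $e$ in $w$ start at $a_1<a_2<\cdots$, with lengths $\nu_1,\nu_2,\dots$. The operand of $\psi_\varphi$ rejects only when $\Box e$ does, and it rejects at once if launched on an object.

A copy launched at $a_i$ has two possible fates. With probability $\gamma^{\nu_i}$, it rejects at the arrival $r_i=a_i+\nu_i$. Otherwise, $\Box e$ accepts after some number $G'<\nu_i$ of steps and the copy never rejects. Since $a_{i+1}>r_i$, a copy is launched at $a_i$ with probability $\gamma^{\nu_1+\dots+\nu_{i-1}}$, apart from the expiry of the outer $\Diamond$. That expiry contributes a factor $\gamma$ per step. With $z=\gamma^{k+1}$, we obtain
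$$\psi_\varphi[k](w)=\sum_i\gamma^{\nu_1+\dots+\nu_{i-1}}\,z^{a_i}\,E\big[z^{\max(G',\min(T,G))};\,G'<\nu_i\big].$$
Here $T$ is the acceptance step of $\varphi$ on $w^{a_i}$, and $G$ is that of $\Box\top$.

Take $\varphi=\Diamond(\neg e\wedge\theta)$, so that $T\ge\nu_i>G'$. The exponent differs from the one for $\psi_\bot$ only when $G>T$, in which case it is $T$ instead of $G$. By independence, (1), and (3), the two expectations differ by
$$(1-\gamma^{\nu_i})\big(Ez^{\min(T,G)}-Ez^G\big)=(1-\gamma^{\nu_i})(1-g_{k+1})\,\gamma^{(k+3)\nu_i}f(w^{r_i}).$$
An infinite stretch has $T=\infty$ and contributes no difference. Therefore $\psi_\varphi[k]-\psi_\bot[k]=Sf$, with
$$W_{r_i}=\gamma^{\nu_1+\dots+\nu_{i-1}}(1-\gamma^{\nu_i})\,(1-g_{k+1})\,\gamma^{(k+1)a_i+(k+3)\nu_i}.$$
These weights are positive and do not depend on $\theta$. Their sum is at most 1 because the first two factors telescope.

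**Step 4: Combining terms in one formula.** Let $H$ be the set of traces agreeing with $(ce)^\omega$ at positions $0,\dots,s+1$. For $t\le s$, call a function $F$ on $H$ *$(t,k)$-available* if there are a formula $\varphi$, a constant $\alpha$, and a unit $u$ such that
$$\varphi[k](w^t)=\alpha+uF(w)\quad\text{for all }w\in H.$$
Multiplying $F$ by a unit preserves availability. We use four rules.

1. For $k\ge1$, a $(t,k+1)$-available function is $(t,k)$-available through a timer. This is (1).
2. If $F$ is $(t,k+2)$-available, then $-F$ is $(t,k)$-available. Use rule 1 and then (2).
3. For $t<s$, a $(t+1,k+2)$-available function is $(t,k)$-available. Use rule 1 and then (3), with $p$ the letter at position $t+1$, so that $\tau=1$.
4. For $t<s$, if $F$ is $(t,k+2)$-available and $F'$ is $(t+1,k+2)$-available, then $F+F'$ is $(t,k)$-available.

To prove rule 4, we first construct coins. Let $p$ and $q$ be the letters at positions $t$ and $t+1$. Launched at $t$, the formula $\Diamond q$ accepts at step 1 with probability $\gamma$ and otherwise rejects at step 0. Conjunctions and negations of its copies give, for each proper unit $v$, a *coin* $\kappa$ that decides by step 1 and accepts with probability $v$.

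For any $\varphi$, the formula $\kappa\wedge\varphi$ accepts at the same step as $\varphi$, if it accepts at all, unless $\varphi$ accepts at step 0. The probability of that event depends only on $p$. So on $H$,
$$(\kappa\wedge\varphi)[j](w^t)=v\,\varphi[j](w^t)+\text{constant}$$
for every $j$. The same construction works at position $t+1$.

Let $\varphi,\varphi'$ witness the availability of $F,F'$ with units $u,u'$. Take coins $\kappa,\kappa'$ for positions $t,t+1$ with probabilities $v,v'$. Put $\theta=\widehat{\kappa\wedge\varphi}$, $\theta'=\widehat{\kappa'\wedge\varphi'}$, and
$$\chi=\Diamond\big((p\wedge\Diamond q\wedge\theta)\vee(q\wedge\theta')\big).$$
With probability $\gamma$, the first copy of the operand never rejects, and it accepts at step $\max(1,T_\theta)$. Otherwise it rejects at step 0, and the second copy behaves as $\theta'$. Since $\Pr(T_\theta=0)$ is constant on $H$,
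$$\begin{aligned}\chi[k](w^t)&=\text{constant}+\gamma\,\theta[k+1](w^t)+(1-\gamma)\gamma^{k+1}\,\theta'[k+1](w^{t+1})\\&=\text{constant}+(1-g_{k+1})\big(\gamma vu\,F(w)+(1-\gamma)\gamma^{k+1}v'u'F'(w)\big).\end{aligned}$$
Choosing proper units $v,v'$ that equalize the two coefficients proves rule 4.

Now let $f$ be an $(s,2s+4)$-sum. Write $f(w^s)=F_0(w)+\dots+F_{s-1}(w)$ term by term, padding with zeros. By rules 1 and 2, each $F_i$ is $(s,2s+2)$-available. By rule 3, it is $(t,2t+2)$-available for every $t\le s$.

The empty sum is $(s,2s)$-available through $\bot$. Rule 4 and downward induction on $t$ show that $F_t+\dots+F_{s-1}$ is $(t,2t)$-available. At $t=0$, we obtain a formula $\Psi$ with
$$P_\Psi(w)=\text{constant}+u\,f(w^s)\quad\text{on }H,\text{ for a unit }u.\tag{4}$$

**Step 5: Enforcing the opening hops.** Put $h=s+b$, and let $p_1,p_2,\dots$ be $e,c,e,\dots$. For a trace beginning with $c$, let $m_1$ be the time until the first $p_1$, let $m_2$ be the further time until the next $p_2$, and so on. These times are at least 1, and are infinite once a letter fails to occur. Call the trace *good* if $m_1=\dots=m_h=1$. This is the agreement required in the theorem.

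Define $\theta_{h+1}=\top$, let $\theta_j$ be the timer $\Diamond(p_j\wedge\theta_{j+1})\vee\Box\top$, and put $\eta=\Diamond\theta_1$. By (1)–(3),
$$P_\eta=\sum_{j=0}^h A_j\prod_{i\le j}\gamma^{(2i+1)m_i},$$
with constants $A_j\ge0$ and $A_h=\prod_{j\le h}(1-g_{2j-1})$. Thus $P_\eta$ has a constant value $\eta^*$ on good traces. On all other traces it is at most $\eta^*-v$, where
$$v=(1-\gamma)A_h\prod_{i\le h}\gamma^{2i+1}.$$
The function $v'=\gamma v\prod_{j\le h}(1-\gamma^{2j})$ is a proper unit, and $v'\le\gamma v$. Let $\kappa$ be a coin of probability $v'$ for traces beginning with $ce$. Put
$$\Phi=\Diamond e\wedge\Diamond e\wedge\Diamond e\wedge(\Diamond e\vee\eta)\wedge\big(\Diamond e\vee(\kappa\wedge\Psi)\big).$$

Write $A=\gamma+(1-\gamma)\eta^*\in[\gamma,1]$. By independence, a good trace has payoff
$$\gamma^3A\big(\gamma+(1-\gamma)v'P_\Psi\big)\ \ge\ \gamma^4A\ \ge\ \gamma^5.\tag{5}$$
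A trace with $m_1\ge2$ has payoff at most $\gamma^6$. A trace with $m_1=1$ that is not good has payoff at most
$$\gamma^3\big(A-(1-\gamma)v\big)\big(\gamma+(1-\gamma)v'\big)<\gamma^4A,$$
because $Av'\le\gamma v$. So every good trace beats every other trace.

**Step 6: Choosing the parameters.** Expand $R_D$ into $N_0$ terms $\pm\gamma^{Di}M$, with each $M$ a monomial as in Step 2. The divisibility condition on $Q_\sigma$ gives the required exponents. Neither $N_0$ nor the largest pattern length $m$ depends on $D$.

Choose an odd $s\ge2^{m+2}N_0$, and put $k=2s+4$ and $D=k+4+2m$. By Step 2, $R_D$ is a $(2^mN_0,k+4)$-sum. By Step 3, $f=-SR_D$ is an $(s,k)$-sum. Good traces lie in $H$, so substituting (4) into (5) proves the theorem. ∎

### A.2 Proof of Lemma 2

**The machine.** We use a machine with $B$ registers holding positive integers, initially all 1. An instruction has an object as its *label*, a *guard* that requires some registers to equal given integers, and an affine *update* with integer coefficients. It is *applicable* if the guard holds and all updated values are positive. A computation along an itinerary $c,o_1,o_2,\dots$ executes an applicable instruction labeled $o_i$ at step $i$.

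There is such a machine, with at most one applicable instruction per label, that has an infinite computation along an itinerary exactly when the itinerary is in $C$. To build it, let each register store one more than the natural number it represents. One register records the itinerary: every instruction labeled $o$ performs
$$X\leftarrow(|O|+1)X+\mathrm{digit}(o),$$
with distinct digits in $\{1,\dots,|O|\}$. Another register is a program counter. The rest are counters with increments, decrements, and zero tests, which suffice for any computation [10]. A decrement is automatically inapplicable at zero.

The program repeats the following pass. It copies $X$ into a counter with one affine update, obtaining a value $X_0$. It then runs the listing of forbidden prefixes for $X_0$ steps. If a listed word is a prefix of the itinerary coded by $X_0$, it moves to a location with no instruction. Otherwise it clears its counters and starts the next pass. Every pass ends and $X$ is unbounded, so the machine gets stuck exactly on the itineraries outside $C$.

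**The encoding.** For register values $v$, let
$$[o,v]=o^{v_1}\,e\,o^{v_2}\,e\cdots e\,o^{v_B}.$$
An infinite computation $v^{(0)},v^{(1)},\dots$ along $c,o_1,o_2,\dots$ is encoded by
$$u=e\,[c,v^{(0)}]\,e^L\,[o_1,v^{(1)}]\,e^L\,[o_2,v^{(2)}]\cdots.\tag{6}$$
This trace begins with $(ec)^Be$, can be produced by the robot, and has the given itinerary. We define a cost that vanishes exactly on these traces.

For each instruction with label $o'$ and each object $o\ne o'$, define a *rule*. Its pattern is $(oe)^B(o'e)^{B-1}o'$, of length $4B-1$. Its equations on the stretch lengths are:

- the guard, applied to $(n_1,n_3,\dots,n_{2B-1})$;
- $n_{2B}=L$, and $n_{2B+2j}=1$ for $1\le j<B$;
- for $1\le j\le B$, the equation setting $n_{2B+2j-1}$ to the $j$th coordinate of the update of $(n_1,n_3,\dots,n_{2B-1})$.

Each equation has the form $n_i=\lambda_0+\sum_{1\le j<i}\lambda_jn_j$ with integer coefficients. We call $i$ its *index*. Every rule has an equation of each index from $2B$ to $4B-1$. The *defect* of an equation is
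$$\delta=\Big(y_i-y_0^{\lambda_0}\prod_{1\le j<i}y_j^{\lambda_j}\Big)^2.$$
Substitute $y_0=\gamma^D$ and $y_j=\gamma^{Dn_j}$. If $n_1,\dots,n_{i-1}$ are finite, then $\delta=0$ exactly when $n_i$ is finite and the equation holds.

Consider every pattern $\sigma$ of length $m\in[2B,4B-1]$ that begins with $(oe)^{B-1}o$ for some object $o$. Put
$$Q_\sigma=(y_1\cdots y_{m-1})^\Lambda\prod_{\substack{\text{rules whose pattern}\\\text{begins with }\sigma}}\ \ \sum_{\substack{\text{equations of the rule}\\\text{with index}\le m}}\delta,$$
where an empty product is 1. Among $y_1,\dots,y_m$, negative powers occur only for $y_1,\dots,y_{m-1}$. For large $\Lambda$, we therefore obtain a local cost $R$, and $R_D\ge0$.

**Encodings have zero cost.** In (6), consecutive blocks use different objects. The suffix at an arrival can therefore match one of these patterns only if the arrival starts a block. There, each matched $\sigma$ is a prefix of the pattern of the executed rule. All equations of that rule hold, so $Q_\sigma$ vanishes.

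**Zero cost forces an encoding.** Let $u$ begin with $(ec)^Be$ and have zero cost at all arrivals. Its first $2B-1$ stretches from position 1 are finite and form $[c,v^{(0)}]$.

Suppose that the $2B-1$ stretches from some arrival $r$ are finite and form $[o,v]$. We show by induction on $m=2B,\dots,4B-1$ that stretch $m$ of $u^r$ is finite. It exists because its predecessors are finite. Let $\sigma$ be the pattern of the first $m$ stretches. All terms of $R_D(u^r)$ are nonnegative, so $Q_\sigma$ vanishes. Its prefactor is positive, so some rule whose pattern begins with $\sigma$ has zero defect at every index up to $m$. The equation of index $m$ makes $n_m$ finite.

At $m=4B-1$, an entire rule is satisfied. Hence $[o,v]$ is followed by $e^L[o',v']$, where $o'\ne o$ and $v'$ results from an applicable instruction labeled $o'$. The new block starts at an arrival and has finite stretches. Repeating the argument shows that $u$ has the form (6). ∎

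### A.3 Proof of Theorem 3

**(a)** Take $R$ and $B$ from Lemma 2, and apply Theorem 1 with $b=2B$. Since $s$ is odd, the agreement in Theorem 1 says that $w$ begins with $(ce)^{(s-1)/2}c$ and that $w^s$ begins with $(ec)^Be$.

Such traces beat all others. Their payoff is at most $\alpha$, with equality exactly when the cost vanishes at every arrival of $w^s$. Since $C$ is nonempty, the robot can attain equality. The optimal trajectories are therefore exactly those with trace $(ce)^{(s-1)/2}c\,u$, where $u$ has the form (6). Their itineraries are the members of $C$.

**(b)** Optimal trajectories exist by continuity and compactness. Call a finite trajectory $h$ *refuted* if $V(h)<V(c)$. Both values can be approximated to any precision, so the refuted trajectories can be listed. An infinite trajectory is optimal exactly when it has no refuted prefix.

List a finite sequence $x$ as forbidden if, for some $t$, every trajectory of $t$ steps either is refuted or has an itinerary that differs from $x$ at a position where both are defined. This condition is semidecidable, and no prefix of an optimal trajectory's itinerary satisfies it.

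Conversely, let $x'$ be an infinite itinerary that belongs to no optimal trajectory. Every infinite trajectory is either refuted at a finite time, or is optimal and has an infinite itinerary that departs from $x'$ at a finite time. By König's lemma, one time $t$ works for all trajectories. The prefix of $x'$ of length $t+1$ is then listed. ∎

### A.4 Proof of Theorem 4

Fix two objects other than $c$, and name them $0$ and $1$. Identify a bit sequence $x$ with the itinerary $c,x_0,c,x_1,\dots$.

**(a)** Let $C$ consist of the sequences with $x_i=0$ whenever Turing machine $i$ halts on empty input. This set is effectively closed and contains the all-zero sequence. Take the task constructed in A.3.

Given $i$, compute a trajectory $h_i$ as follows. It performs the opening hops and follows the encoding (6) of the all-zero itinerary through the block at $c$ that precedes $x_i$. It then walks to object $1$ through $L$ empty steps.

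Each block of (6) is determined by the itinerary up to that block. So if machine $i$ does not halt, $h_i$ extends to an optimal trajectory whose only nonzero bit is $x_i$. If machine $i$ halts, $h_i$ extends to no optimal trajectory. Thus $h_i$ is mistake-free exactly when machine $i$ does not halt. Membership in $\Pi^0_1$ holds because refuted trajectories can be listed.

**(b)** Let $A_0,A_1$ be disjoint recursively enumerable sets that no computable set separates. Let $C$ consist of the sequences with $x_i=j$ whenever $i\in A_j$. This set is nonempty and effectively closed, so Theorem 3 gives a task for it. We apply the majority argument used by Jockusch and Soare [6].

Suppose a learner has an infinite mistake-free episode with positive probability. There are only countably many finite records of random bits and feedback that can precede an episode. Fix one for which this happens with positive probability. Hard-wire that record and give positive feedback from then on. The result is a randomized algorithm, with no trainer, that outputs a member of $C$ with positive probability. By the Lebesgue density theorem, fixing finitely many more random bits raises this probability above $2/3$.

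Given $i$, search through finite strings of random bits until some value of $x_i$ is seen to be output with probability above $1/3$. The search ends, because the two values together have probability above $2/3$. If $i\in A_j$, the value $1-j$ has probability below $1/3$, so the search returns $j$. This computably separates $A_0$ from $A_1$, a contradiction. ∎

### A.5 Proof of Theorem 5

**(a)** We use the following result of van den Dries [11], in the form noted by Avigad and Yin [3]. For a real algebraic $\rho>1$, the first-order theory of the ordered field of reals with a predicate for $\rho^{\mathbb Z}$ is decidable. We take $\rho=1/\gamma$.

An unnested task is a Boolean combination of propositions and formulas $p\,\mathcal U\,q$ with propositional $p,q$. The *deciding position* of such a formula is the first $t$ at which $q\vee\neg p$ holds. Its payoff is $\gamma^t$ if $q$ holds there, and 0 otherwise, including when there is no such position. By independence, the task's payoff is an integer polynomial in these values, determined by the task and the first letter.

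Augment each cell with a record of which formulas have reached their deciding positions, and with what outcomes. This gives a finite graph in which the record changes a bounded number of times along any walk. For trajectories extending $h$, fix the sequence of vertices at which the remaining changes occur. The waiting times between changes then range independently over the lengths of walks between given vertices of finite graphs. Each such set of lengths is a computable finite union of arithmetic progressions, allowing difference zero. After the last change, the robot can stay in place forever.

The attainable payoffs therefore form a computable finite union of sets
$$\{F(\gamma^{k_1},\dots,\gamma^{k_\ell}):k_1,\dots,k_\ell\in\mathbb N\},$$
with each $F$ a rational polynomial. List these rational payoffs. For each one, use the cited result to decide whether a larger payoff is attainable. The maximum is attained, so this procedure finds $V(h)$ exactly. We can then test whether $V(ha)=V(h)$.

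**(b)** With one shared coin, the monitor is deterministic until the first expiry, and it has a verdict by the end of that step. Follow its no-expiry evolution along a trajectory $h$ that occupies positions $0,\dots,t$.

If that evolution has reached a verdict, the payoff is fixed and every action is approved. Otherwise the monitor is in a known state $z$ with probability $\gamma^{t+1}$, and has stopped with the remaining probability. Thus
$$V(ha)=\Pr(\text{accepted by step }t)+\gamma^{t+1}\,U(z,\text{current cell},a)$$
for a function $U$ on a finite set. The approved actions are those that maximize $U$. They depend only on $z$ and the current cell, which a finite automaton can track. ∎
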